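\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\sm}{\widehat\theta_{\mathrm{SM}}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Location estimation in heteroscedastic settings\\ when the scales are ranked}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a common location parameter from independent observations whose scales are unknown but whose ranking by scale is given. A stratified version of the empirical median, which has no tuning parameter, attains the error bound of the maximum likelihood estimator that knows the scales and is denied the $O(\log(1/\delta))$ best observations. It keeps the guarantee of the empirical median if the ranking is wrong. For Gaussian data, we determine up to numerical constants the cost of knowing only the ranking at each confidence level $1-\delta$. We also characterize the deviation bounds that one estimator can satisfy at all levels at once. Against the full oracle, only the estimator that returns the best observation satisfies any finite bound. Once that observation is withheld from the oracle, all moments of its error can be matched, but the factor $\sqrt{\log(1/\delta)}$ gives way to a half-exponential function of $\log(1/\delta)$.
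\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $X_1,\dots,X_n$ be independent real random variables with a common location parameter $\theta$ and unknown scales $\sigma_1,\dots,\sigma_n>0$, and let $\sigma_{(1)}\le\dots\le\sigma_{(n)}$ be the sorted scales. For a confidence level $1-\delta$ and an integer $j\ge0$, write
\[
L=\log\frac1\delta,\qquad r_j=\Big(\sum_{i=j+1}^n\sigma_{(i)}^{-2}\Big)^{-1/2}.
\]
Two estimators serve as references. If $X_i\sim\mathcal N(\theta,\sigma_i^2)$ and the scales are known, the maximum likelihood estimator (MLE) satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:mle}
|\hat\theta_{\mathrm{MLE}}-\theta|\le\sqrt{2L}\,r_0 .
\end{equation}
If nothing is known about the scales, one can use the empirical median. Louati~\cite{louati} bounds its error by a constant times
\begin{equation}\label{eq:med}
\frac{\sqrt{nL}}{\sum_{i=j+1}^n\sigma_{(i)}^{-1}},\qquad j\asymp\sqrt{nL},
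\end{equation}
and gives a lower bound of the same form. Compared with~\eqref{eq:mle}, Bound~\eqref{eq:med} loses in two ways. It involves the arithmetic mean of the $\sigma_i^{-1}$ instead of their quadratic mean, and it ignores the $\sqrt{nL}$ best observations. Other estimators improve on the median, but none can match~\eqref{eq:mle} in general~\cite{cdkl,ly}.

In~\cite{louati} the scales are sorted for convenience, and estimators that use their order are set aside. We ask what that order is worth. \emph{If the observations are listed from the most to the least precise, and no scale is given, how much of~\eqref{eq:mle} can be recovered?} Instruments or raters can often be ranked when they cannot be calibrated. On the other hand, a ranking still leaves $n$ unknown scales with arbitrary ratios, and there is only one observation per scale.

We show that the ranking removes the first loss entirely and reduces the second from $\sqrt{nL}$ observations to $L$, which is optimal. At a fixed confidence level, Bound~\eqref{eq:mle} itself is attained up to a factor that does not grow with $n$. For estimators that do not depend on $\delta$, the optimal deviation bounds are governed by the equation $H\circ H=\exp$.

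\paragraph{Notations}
We always take $\delta\le e^{-3}$, that is, $L\ge3$. The letters $c,C$ denote positive numerical constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A fraction whose denominator is an empty sum equals $+\infty$, so that $r_j=\infty$ for $j\ge n$. We write $\|\cdot\|$ for the Euclidean norm and $|I|$ for the length of an interval. The \emph{ranked Gaussian model} consists of all laws under which $X_i\sim\mathcal N(\theta,\sigma_i^2)$ independently, with $\theta\in\R$ and $0<\sigma_1\le\dots\le\sigma_n$.

\paragraph{Structure of the paper}
Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:disc} reviews earlier work and compares it with these bounds. Section~\ref{sec:proofs} contains the proofs.

\section{Estimation with ranked scales: Main results}
\label{sec:main}

\subsection{Upper bound}

Split the indices into the dyadic blocks $B_k=\{i\le n: 2^k\le i<2^{k+1}\}$, $k\ge0$, and set
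\[
S_k(t)=\sum_{i\in B_k}\big(\mathbf 1_{X_i>t}-\mathbf 1_{X_i\le t}\big),\qquad Q(t)=\sum_{k\ge0}2^{-k}S_k(t)^2 .
\]
The step function $Q$ attains its minimum over $\R$ at an observation. The \emph{stratified median} $\sm$ is the smallest such observation. With a single block, this rule would return an empirical median. It is computed by sorting the data and making one pass through them.

We allow errors in the ranking. For $\kappa\ge1$, call the ranking \emph{$\kappa$-accurate} if, for some way of breaking ties and for every $i$, the observation with the $i$-th smallest scale has index at most $\kappa i$. A correct ranking is $1$-accurate.

\begin{theorem}\label{thm:upper}
Let $X_1,\dots,X_n$ be independent, with continuous distribution functions and common median $\theta$. Assume that for some $\alpha>0$, all $i$ and all $0\le t\le\sigma_i$,
\begin{equation}\label{eq:ass}
\min\big(\P(\theta\le X_i\le\theta+t),\ \P(\theta-t\le X_i\le\theta)\big)\ge\alpha\,\frac t{\sigma_i}.
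\end{equation}
Let $M=C_1L/\alpha^2$, where $C_1\ge1$ is a numerical constant. With probability at least $1-\delta$, the following bounds hold.
\begin{enumerate}
\item[(a)] If the ranking is $\kappa$-accurate, then
\[
|\sm-\theta|\le\sqrt{\frac{\kappa M}{\sum_{i=j+1}^n\sigma_{(i)}^{-2}}}\qquad\text{with } j=\lfloor\kappa M\rfloor .
\]
\item[(b)] Whatever the order of the observations,
\[
|\sm-\theta|\le\frac{\sqrt{nM}}{\sum_{i=j+1}^n\sigma_{(i)}^{-1}}\qquad\text{with } j=\lfloor\sqrt{nM}\rfloor .
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark}
The estimator does not depend on $\delta$, $\alpha$ or $\kappa$. Condition~\eqref{eq:ass} is the one used in~\cite{louati}. It requires neither moments nor symmetry, and Gaussian variables satisfy it with $\alpha=0.24$. Although there are about $\log_2n$ blocks, no factor $\log n$ or $\log\log n$ appears.

\subsection{Lower bound and exact cost at a fixed confidence level}

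The MLE deprived of the $j$ best observations has standard deviation $r_j$. Let $\rho_j(n,\delta)$ be the infimum of the numbers $\rho$ for which some estimator, possibly depending on $j$ and $\delta$, satisfies
\[
\P\big(|\hat\theta-\theta|>\rho\sqrt L\,r_j\big)\le\delta
\]
throughout the ranked Gaussian model.

\begin{theorem}\label{thm:price}
Let $j\ge0$, $n\ge2j+1$ and $x=\max\big(3,\frac L{j+1}\big)$. Then
\[
\rho_j(n,\delta)^2\asymp\min\Big(\frac n{j+1},\ \frac x{\log x}\Big).
\]
In particular, $\rho_0(n,\delta)^2\asymp\min(n,L/\log L)$.
\end{theorem}

Thus $\sup_n\rho_j(n,\delta)$ stays bounded exactly when $j+1$ is at least of order $L$. The number of observations left out in Theorem~\ref{thm:upper}(a) for a correct ranking is therefore of the optimal order.

The lower bounds of this subsection and the next rest on the following lemma. It describes data in which a few top-ranked observations agree closely with one another and disagree with the following ones.

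\begin{lemma}\label{lem:two}
Let $1\le q<N\le n$ be integers and let $v\ge3$. Consider two laws of the ranked Gaussian model, both with $\sigma_i=\sqrt{nv}$ for $i>N$:
\begin{align*}
P_0&:\quad\theta=0,\quad\sigma_i=e^{-v}\text{ for }i\le q,\quad\sigma_i=\sqrt v\text{ for }q<i\le N;\\
P_1&:\quad\theta=\sqrt v,\quad\sigma_i=1\text{ for }i\le N.
\end{align*}
Every estimator satisfies at least one of the inequalities
\[
P_0\big(|\hat\theta-\theta|\ge\sqrt v/2\big)>e^{-3N\log v},\qquad
P_1\big(|\hat\theta-\theta|\ge\sqrt v/2\big)>e^{-6qv}.
\]
\end{lemma}

\subsection{Bounds that hold at all confidence levels}

The MLE satisfies~\eqref{eq:mle} for all $\delta$ at once. With the ranking alone, any guarantee of this kind forces the estimator to discard all observations but one.

\begin{proposition}\label{prop:full}
Fix $n$. Suppose that $\P(|\hat\theta-\theta|>u\,r_0)\to0$ as $u\to\infty$, uniformly over the ranked Gaussian model. Then $\hat\theta=X_1$ Lebesgue almost everywhere. Consequently, over this model,
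\[
\inf_{\hat\theta}\ \sup_{\theta,\sigma}\ \frac{\E(\hat\theta-\theta)^2}{r_0^2}=n .
\]
\end{proposition}

We therefore withhold one observation from the oracle and compare with $r_1$. A \emph{profile} is a non-decreasing function $\Psi:[1,\infty]\to[1,\infty]$ with $\Psi(L)\ge\sqrt L$. It is \emph{attainable} if for every $n\ge2$ there is one estimator such that, throughout the ranked Gaussian model,
\[
\P\big(|\hat\theta-\theta|>\Psi(L)\,r_1\big)\le e^{-L}\qquad\text{for all }L\ge3 .
\]
The next theorem describes all attainable profiles up to numerical constants.

\begin{theorem}\label{thm:profile}
Consider the condition
\begin{equation}\label{eq:star}
\Psi\Big(\Psi(L)^2\,\frac{\log L}L\Big)\ge e^L\qquad\text{for all }L\ge3 .
\end{equation}
\begin{enumerate}
\item[(a)] If a profile $\Psi$ satisfies~\eqref{eq:star}, then $L\mapsto C\,\Psi(24L)$ is attainable.
\item[(b)] If a profile $\Psi$ is attainable, then $L\mapsto2\,\Psi(12L)$ satisfies~\eqref{eq:star}.
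\end{enumerate}
\end{theorem}

An increasing function $H:[1,\infty)\to[1,\infty)$ is \emph{half-exponential} if $H(H(L))=e^L$ for all $L$. Such functions exist~\cite{kneser}.

\begin{corollary}\label{cor:half}
In the ranked Gaussian model, the following statements hold.
\begin{enumerate}
\item[(a)] For every $n\ge2$, one estimator satisfies $\E|\hat\theta-\theta|^p\le C_p\,r_1^p$ for all $p\ge1$, where $C_p$ depends only on $p$. In particular,
\[
\E(\hat\theta-\theta)^2\le\frac C{\sum_{i=2}^n\sigma_i^{-2}} .
\]
\item[(b)] No profile bounded by a power of $L$ for large $L$ is attainable.
\item[(c)] Let $H$ be half-exponential. Then $L\mapsto C\,H(24L)$ is attainable, and every attainable profile satisfies $4\,\Psi(12L)^2\ge H(L)$ for arbitrarily large values of $L$.
\end{enumerate}
\end{corollary}

\section{Discussion and prior work}
\label{sec:disc}

\paragraph*{Prior work}
Chierichetti, Dasgupta, Kumar and Lattanzi~\cite{cdkl} studied the problem with one Gaussian observation per source and showed that unknown variances can cost a power of $n$. Combinations of the median with modal or shorth estimators were analyzed in~\cite{pjl,dllz}, and the median itself in~\cite{xia,dllz,louati}. Liang and Yuan~\cite{ly} proved lower bounds when only a given number of scales are bounded, and Compton and Valiant~\cite{cv24} matched them up to logarithmic factors. More recently, Compton and Valiant~\cite{cv25} and Han, Shetty and Shkrob~\cite{hss} obtained bounds in terms of the Hellinger modulus of a mixture density, again up to logarithmic factors. These procedures do not use a ranking.

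Ordered variances have been considered in other regimes. Nair~\cite{nair} used the order of two variances to improve the Graybill--Deal estimator, which needs repeated observations from each population. Arai, Otsu and Xu~\cite{aox} estimated a monotone variance function by isotonic regression and proved that the resulting estimator is asymptotically equivalent to generalized least squares. Theirs is the closest model to ours, but the result concerns a fixed variance function as $n\to\infty$. In multitask classification, Hanneke and Kpotufe~\cite{hk} showed that a ranking of the sources permits an adaptation that is otherwise impossible. We know of no earlier bounds for our problem that use the ranking and are uniform over all ordered scales.

Several of our tools are borrowed. Quadratic forms in sign statistics go back to Brown and Mood~\cite{bm}, and Coudin and Dufour~\cite{cd} defined estimators by minimizing them. The stratified median belongs to that family; the dyadic blocks and the analysis are what we add. The distinction between estimators that depend on $\delta$ and those that do not was studied by Devroye, Lerasle, Lugosi and Oliveira~\cite{dllo} for i.i.d.\ heavy-tailed data. The selection rule in the proof of Theorem~\ref{thm:profile} is Lepski's method~\cite{lepski}. The intervals of Section~\ref{sec:family} are a crude analogue of Student intervals, whose validity under unequal Gaussian scales is due to Bakirov and Sz\'ekely~\cite{bs}.

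\paragraph*{Comparison with the empirical median.}
Theorem~\ref{thm:upper}(b) is Bound~\eqref{eq:med} up to constants, so this guarantee survives a wrong ranking. A correct ranking can change the rate. For $\sigma_i=\sqrt i$ and fixed $\delta$, Bound~\eqref{eq:med} does not tend to zero, whereas Theorem~\ref{thm:upper}(a) gives the rate $(\log n)^{-1/2}$ of the MLE. In this example all full blocks carry comparable information, so selecting the best block would not suffice.

\paragraph*{Comparison with previous results.}
Suppose that $s$ of the scales are at most $1$ and the others are arbitrary. Without a ranking, and for $s\gg\log n$, the minimax error is, up to logarithmic factors, $(n/s^4)^{1/2}$ if $s\le n^{1/4}$ and $(n/s^4)^{1/6}$ otherwise~\cite{ly,cv24}. With a correct ranking, Theorem~\ref{thm:upper}(a) gives $C\sqrt{L/s}$ as soon as $s\ge CL$. For $s=n^{1/8}$, the error drops from about $n^{1/4}$ to $n^{-1/16}$.

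\paragraph*{Limits of the results.}
We have not optimized the numerical constants. Theorems~\ref{thm:price} and~\ref{thm:profile} assume Gaussian noise and a correct ranking, because their estimators rely on the light tails of the first few observations. The half-exponential threshold concerns bounds that are uniform in $n$. For a fixed $n$, the estimator $X_1$ has error at most $\sqrt{2nL}\,r_0$ at every level.

\section{Proofs}
\label{sec:proofs}

\paragraph{Assumption}
All the estimators that we construct commute with translations, so we take $\theta=0$ in the proofs of upper bounds. We use three standard inequalities, valid for $y>0$; see~\cite{blm}. A standard Gaussian variable satisfies $\P(|Z|>\sqrt{2y})\le e^{-y}$. Independent uniform signs satisfy $\P(\sum_ia_i\varepsilon_i>\|a\|\sqrt{2y})\le e^{-y}$ (Hoeffding). A sum $V$ of independent Bernoulli variables satisfies $\P(|V-\E V|>\sqrt{2y\,\E V}+y)\le2e^{-y}$ (Bernstein).

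\subsection{Proof of Theorem \ref{thm:upper}}

Let $V_k(t)$ be the number of $i\in B_k$ such that $X_i\in(0,t]$ if $t\ge0$, or $X_i\in(t,0]$ if $t<0$. Define vectors indexed by the non-empty blocks by
\[
\xi_k=2^{-k/2}S_k(0),\qquad\mu_k(t)=2^{1-k/2}V_k(t),\qquad\gamma(t)=\E\mu(t).
\]

\begin{lemma}\label{lem:key}
There is a numerical constant $C_0\ge1$ such that, with probability at least $1-e^{-L}$,
\[
Q(t)-Q(0)\ge\tfrac14\|\gamma(t)\|^2-C_0L\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
We treat $t\ge0$, where $Q(t)=\|\xi-\mu(t)\|^2$, with failure probability $e^{-L}/2$. The case $t<0$ is identical after replacing $\xi$ by $-\xi$. We omit the argument $t$ and put $d_k=|\mu_k-\gamma_k|$. Since $\|\mu\|^2\ge\frac12\|\gamma\|^2-\|\mu-\gamma\|^2$,
\begin{equation}\label{eq:dec}
Q(t)-Q(0)=\|\mu\|^2-2\langle\xi,\mu\rangle\ge\tfrac12\|\gamma\|^2-2\langle\xi,\gamma\rangle-\sum_k\big(d_k^2+2|\xi_k|d_k\big).
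\end{equation}
The signs of the $X_i$ are independent and uniform, and $|B_k|\le2^k$. By Hoeffding's inequality, Lemma~\ref{lem:curve} below applies to $\xi$ and $\gamma$. Hence, outside an event of probability $e^{-L}/4$,
\begin{equation}\label{eq:lin}
2\langle\xi,\gamma\rangle\le\tfrac18\|\gamma\|^2+CL\qquad\text{for all }t\ge0 .
\end{equation}

It remains to bound the last sum in~\eqref{eq:dec}. We always have $|\xi_k|\le2^{k/2}$ and $d_k\le2^{1+k/2}$, so the blocks with $2^k\le L$ contribute at most $16L$.

For $2^k>L$, put $\lambda_k=L^{7/8}2^{k/8}$, so that $\max(L,2^{k/8})\le\lambda_k\le2^k$. By continuity, $[0,\infty]$ can be cut into at most $2^k$ intervals on each of which $\E V_k$ increases by at most $1$. Apply Bernstein's inequality to $V_k$ at their right endpoints, and Hoeffding's inequality to $\pm\xi_k$, with $y=A_0\lambda_k$. For a large enough numerical constant $A_0$, the total failure probability is at most
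\[
\sum_{k:\,2^k>L}2^{k+2}e^{-A_0\lambda_k}\le e^{-L}\sum_{k\ge0}2^{k+2}e^{-(A_0-1)2^{k/8}}\le e^{-L}/4 .
\]
Outside this event, the monotonicity of $V_k$ and $\E V_k$ gives $|V_k-\E V_k|\le C(\sqrt{\lambda_k\E V_k}+\lambda_k)$ for all $t\ge0$. Therefore
\[
|\xi_k|\le C\sqrt{\lambda_k},\qquad d_k\le C\Big(\sqrt{\gamma_k\lambda_k2^{-k/2}}+\lambda_k2^{-k/2}\Big).
\]
As $\gamma_k\le2^{k/2}$ and $\lambda_k\le2^k$, we also have $d_k\le C\sqrt{\lambda_k}$. Put $\beta_k=\lambda_k^{4/3}2^{-k/3}=L\,(L/2^k)^{1/6}$, and note that $\lambda_k^{3/2}2^{-k/2}\le\beta_k$. By Young's inequality,
\[
d_k^2+2|\xi_k|d_k\le C\sqrt{\lambda_k}\,d_k\le C\big(\gamma_k^{1/2}\beta_k^{3/4}+\beta_k\big)\le\tfrac18\gamma_k^2+C\beta_k .
\]
The $\beta_k$ with $2^k>L$ form a geometric series of sum at most $CL$. Combining this with~\eqref{eq:dec} and~\eqref{eq:lin} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
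Take $C_1=49C_0$ and define the set
\begin{equation}\label{eq:conf}
\mathcal C_L=\{t\in\R:\ Q(t)\le\min Q+C_0L\},
\end{equation}
which contains $\sm$. We prove a stronger statement, to be used later: \emph{on the event of Lemma~\ref{lem:key}, the set $\mathcal C_L$ contains $0$ and all its points obey the bounds (a) and (b).}

On that event, $\min Q\ge Q(0)-C_0L$, so $0\in\mathcal C_L$. Moreover, every $t\in\mathcal C_L$ satisfies $Q(t)\le Q(0)+C_0L$, and thus
\begin{equation}\label{eq:small}
\|\gamma(t)\|^2\le8C_0L .
\end{equation}
Let $h$ be the right-hand side of (a) or (b), which we may assume finite. Put
\[
p_i=\min(1,h/\sigma_i),\quad p_{(i)}=\min(1,h/\sigma_{(i)}),\quad b_k=\sum_{i\in B_k}p_i,\quad W=\sum_{k\ge0}2^{-k}(b_0+\dots+b_k)^2 .
\]
The sequence $2^{-k/2}(b_0+\dots+b_k)$ is the convolution of $(2^{-k/2}b_k)_{k\ge0}$ with $(2^{-k/2})_{k\ge0}$. Hence
\[
W\le(1-2^{-1/2})^{-2}\sum_k2^{-k}b_k^2\le12\sum_k2^{-k}b_k^2 .
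\]
If $|t|\ge h$, then~\eqref{eq:ass} gives $\gamma_k(t)\ge2\alpha2^{-k/2}b_k$, so that $\|\gamma(t)\|^2\ge\alpha^2W/3$. It suffices to show that $W\ge M/2$. Indeed, this gives $\|\gamma(t)\|^2\ge49C_0L/6$, and then $t\notin\mathcal C_L$ by~\eqref{eq:small}.

(a) If $h\ge\sigma_{(j+1)}$, then $\sum_ip_i^2\ge j+1$. Otherwise $\sum_ip_i^2\ge h^2r_j^{-2}$. In both cases $\sum_ip_i^2\ge\kappa M$. Let $a$ be the integer with $\kappa\le2^a<2\kappa$. For $2^l\le n$, the $2^l$ best observations lie in $B_0\cup\dots\cup B_{l+a}$, so $b_0+\dots+b_{l+a}\ge2^lp_{(2^l)}$. Since $p_{(i)}$ is non-increasing,
\[
W\ge2^{-a}\sum_{l:\,2^l\le n}2^lp_{(2^l)}^2\ge\frac1{2\kappa}\sum_ip_i^2\ge\frac M2 .
\]

(b) The same two cases give $\sum_ip_i\ge\sqrt{nM}$. Keeping in $W$ only the term with $2^k\le n<2^{k+1}$, we obtain $W\ge(\sum_ip_i)^2/n\ge M$.
\end{proof}

\subsection{A family of estimators for Gaussian data}
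\label{sec:family}

We now work in the ranked Gaussian model and put $A=C_1/0.24^2$. Fix $1\le m\le n$, and let $Y$ be the mean of $X_1,\dots,X_m$. For $4\le N\le n$, let $I_N$ be the shortest closed interval containing $\lceil N/2\rceil$ of the points $X_1,\dots,X_N$, taking the leftmost one in case of a tie. For each integer $\ell\ge3$, let $J_\ell$ be the intersection of the closed convex hull of the set $\mathcal C_\ell$ from~\eqref{eq:conf} with the intervals
\begin{equation}\label{eq:short}
\big\{t:\ \mathrm{dist}(t,I_N)\le e^{10+4\ell/N}|I_N|\big\},\qquad4\le N\le n .
\end{equation}
Let $T_\ell$ be the point of $J_\ell$ closest to $Y$, with $T_\ell=Y$ if $J_\ell$ is empty. Since $Q$ is bounded and the $|I_N|$ are almost surely positive, almost surely $T_\ell=Y$ for all large $\ell$.

\begin{lemma}\label{lem:family}
Let $L\ge3$ be an integer and $x=\max(3,L/m)$. With probability at least $1-8e^{-L}$, for all integers $\ell\ge L$,
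\begin{align}
\textstyle\sum_{i\le N}X_i^2&\le4(N+\ell)\,\sigma_N^2\qquad\text{for all }1\le N\le n,\label{eq:chi}\\
T_\ell^2&\le\min\big(2L\sigma_m^2/m,\ A\ell\,r_{\lfloor A\ell\rfloor}^2\big),\label{eq:T1}\\
T_\ell^2&\le C\,\ell\,\frac x{\log x}\,r_{m-1}^2 .\label{eq:T2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\ell$. We have $\E\exp(\sum_{i\le N}X_i^2/(4\sigma_N^2))\le2^{N/2}$. By Markov's inequality, \eqref{eq:chi} fails with probability at most $e^{-\ell}\sum_{N\ge1}(\sqrt2/e)^N\le2e^{-\ell}$.

Next we show that the intervals~\eqref{eq:short} are likely to contain $0$. A centered Gaussian density of any variance is at most $1/(|y|\sqrt{2\pi e})$ at the point $y$. Hence, for $a\ge2$ and $z\ne0$,
\[
\P\big(|X_i-z|\le|z|/a\big)\le\frac{2|z|}a\cdot\frac2{|z|\sqrt{2\pi e}}\le\frac1a .
\]
Take $a=e^{10+4\ell/N}$. If $\mathrm{dist}(0,I_N)>a|I_N|$, then there are an index $i_0\le N$ and $\lceil N/2\rceil-1\ge N/4$ other indices $i\le N$ with $|X_i-X_{i_0}|\le|X_{i_0}|/a$. By a union bound over these indices and conditioning on $X_{i_0}$, this has probability at most $N2^Na^{-N/4}\le e^{-N-\ell}$. The sum over $N$ is at most $e^{-\ell}$.

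Add the event of Lemma~\ref{lem:key} at level $\ell$, take a union bound over $\ell\ge L$, and require also that $Y^2\le2L\sigma_m^2/m$. The total failure probability is at most $4\sum_{\ell\ge L}e^{-\ell}+e^{-L}\le8e^{-L}$. We work on the complementary event, where $0\in J_\ell$ for all $\ell\ge L$.

The point $T_\ell$ then lies between $0$ and $Y$. It also lies in the closed convex hull of $\mathcal C_\ell$, whose points obey the bound of Theorem~\ref{thm:upper}(a) with $\kappa=1$ and $M=A\ell$. This proves~\eqref{eq:T1}.

To prove~\eqref{eq:T2}, take $N=\lceil32\ell/\log x\rceil$. Since $x\le\ell$, we have $4\le N\le64\ell/\log x$. Suppose that $N\le n$. By~\eqref{eq:chi}, at least half of $X_1^2,\dots,X_N^2$ are at most $8(1+\ell/N)\sigma_N^2$, so $|I_N|^2\le C\sigma_N^2\log x$. Both $0$ and $T_\ell$ belong to the interval~\eqref{eq:short}, and $e^{4\ell/N}\le x^{1/8}$. Therefore
\begin{equation}\label{eq:T3}
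T_\ell^2\le C\sigma_N^2\,x^{1/4}\log x\le C\sigma_N^2\,\frac x{\log x}.
\end{equation}
Now split the sum $T_\ell^2/r_{m-1}^2=\sum_{i=m}^nT_\ell^2/\sigma_i^2$ into three parts. The indices $i\le N$ contribute at most $2xN$, by the first bound in~\eqref{eq:T1}. The indices $N<i\le A\ell$, which exist only if $N<n$, contribute at most $CA\ell x/\log x$, by~\eqref{eq:T3}. The remaining indices contribute at most $A\ell$, by the second bound in~\eqref{eq:T1}. Each part is at most $C\ell x/\log x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}

\begin{proof}
Put $m=j+1$.

\emph{Upper bound.} With probability at least $1-\delta$ we have $Y^2\le2L\sigma_m^2/m\le2L(n/m)r_j^2$. Hence $\rho_j^2\le2n/m$. Next, apply Lemma~\ref{lem:family} with the integer $\ell=\lceil L\rceil+3\le3L$ in place of $L$. Since $8e^{-\ell}\le\delta$, Bound~\eqref{eq:T2} for the estimator $T_\ell$ gives $\rho_j^2\le Cx/\log x$.

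\emph{Lower bound.} Suppose that $\hat\theta$ achieves the factor $\rho$. We first show that $\rho\ge1/4$. Take all scales equal to $1$, so that $r_j\le\sqrt{2/n}$, and let $\Delta=\sqrt{L/(2n)}$. The Kullback--Leibler divergence between the laws with $\theta=0$ and $\theta=\Delta$ is $L/4$. Either $\hat\theta\ge\Delta/2$ with probability at least $1/2$ when $\theta=0$ or, by Lemma~\ref{lem:kl} below, $\hat\theta<\Delta/2$ with probability at least $e^{-L/2}/4$ when $\theta=\Delta$. Both numbers exceed $\delta$. Hence $\rho\sqrt{2L/n}\ge\Delta/2$, that is, $\rho\ge1/4$.

This settles the cases $x<100$ and $n<3m$. Otherwise we have $L=mx$, and we apply Lemma~\ref{lem:two} with
\[
q=2m,\qquad v=\frac x{12},\qquad N=\min\Big(n,\Big\lfloor\frac L{3\log x}\Big\rfloor\Big)\ge3m .
\]
Then $6qv=L$ and $3N\log v\le L$. So, under $P_0$ or under $P_1$, the error is at least $\sqrt v/2$ with probability greater than $\delta$. Under that law, $\rho^2Lr_j^2\ge v/4$. We have $r_j^{-2}\ge me^{2v}$ under $P_0$ and $r_j^{-2}\ge N/2$ under $P_1$. It follows that
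\[
\rho^2\ge\frac1{48}\min\Big(e^{x/6},\frac N{2m}\Big)\ge c\,\min\Big(\frac nm,\frac x{\log x}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:profile}}

\begin{proof}[Proof of (a)]
Write $\Lambda(L)=\Psi(L)^2(\log L)/L$. If $\Lambda(L)\le L$ for some $L\ge3$, then~\eqref{eq:star} would give $e^L\le\Psi(L)\le L/\sqrt{\log L}$, which is false. Hence
\begin{equation}\label{eq:floor}
\Lambda(L)>L\quad\text{and}\quad\Psi(L)>L/\sqrt{\log L}\qquad\text{for all }L\ge3 .
\end{equation}

\emph{The estimator.} We use the family $(T_\ell)$ with $m=1$. Let
\[
\hat s_i^{\,2}=\min_{z\in\R}\frac1i\sum_{a=1}^i(X_a-z)^2,\qquad
\hat r_\ell=\Big(\sum_{i=2}^n\frac{1+\ell/i}{\hat s_i^{\,2}}\Big)^{-1/2}.
\]
For a numerical constant $K$ chosen below, set $\hat\theta=T_{\hat\ell}$, where
\[
\hat\ell=\min\big\{\ell\ge3:\ |T_\ell-T_{\ell'}|\le K\,\Psi(\ell')\,\hat r_{\ell'}\ \text{ for all integers }\ell'\ge\ell\big\}.
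\]
The integer $\hat\ell$ is almost surely finite, because $T_\ell$ is eventually constant.

Fix an integer $L\ge3$. We shall prove that $|\hat\theta|\le C\Psi(8L)r_1$ with probability at least $1-11e^{-L}$. For a real $L'\ge3$, the choice $L=\lceil L'\rceil+3\le3L'$ then gives (a). We may assume that $\Psi(8L)<\infty$.

\emph{Bounds on $\hat r_\ell$.} On the event of Lemma~\ref{lem:family}, Inequality~\eqref{eq:chi} gives $\hat s_i^{\,2}\le4(1+L/i)\sigma_i^2$, so
\begin{equation}\label{eq:rup}
\hat r_L\le2r_1 .
\end{equation}
For a bound in the other direction, let $i\ge2$, $q=\lfloor i/2\rfloor\ge i/3$ and $i'=\lceil i/2\rceil+1\in[2,i]$. The differences $X_{i+1-a}-X_a$, $1\le a\le q$, are independent centered Gaussian variables with variances at least $\sigma_{i'}^2$. Thus
\[
\hat s_i^{\,2}\ge\frac1{2i}\sum_{a=1}^q(X_{i+1-a}-X_a)^2\ge\frac{\sigma_{i'}^2U_i}{6q},\qquad U_i\sim\chi_q^2 .
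\]
For $\eta=e^{-L-1/2}$ we have
\[
\P(U_i\le q\eta^2)\le e^{q/2}\,\E e^{-U_i/(2\eta^2)}\le(\sqrt e\,\eta)^q=e^{-Lq}.
\]
Each value of $q$, and each value of $i'$, comes from at most two values of $i$. Hence, outside an event of probability $2\sum_{q\ge1}e^{-Lq}\le3e^{-L}$,
\begin{equation}\label{eq:rlow}
\hat r_\ell^{\,-2}\le12\,e^{2L+1}\sum_{i=2}^n\Big(1+\frac\ell i\Big)\sigma_i^{-2}\qquad\text{for all }\ell .
\end{equation}
From now on we assume that~\eqref{eq:rlow} and the conclusions of Lemma~\ref{lem:family} hold.

\emph{A bound on $\hat\ell$.} Let $L^*=\lceil\Lambda(8L)\rceil$, which exceeds $L$ by~\eqref{eq:floor}. Let $\ell\ge L^*$, and let $T$ be either $T_{L^*}$ or $T_\ell$. The right-hand side of~\eqref{eq:T1} is non-decreasing in $\ell$, so $T^2\le2L\sigma_1^2$ and $T^2\le A\ell\,r_{\lfloor A\ell\rfloor}^2$. Use the first bound for the terms $i\le A\ell$ of~\eqref{eq:rlow}, and the second for the other terms, where $1+\ell/i\le2$. This yields
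\[
T^2\,\hat r_\ell^{\,-2}\le Ce^{2L}\Big(2L\sum_{i\le A\ell}\Big(1+\frac\ell i\Big)+2A\ell\Big)\le Ce^{2L}L\,\ell\log\ell .
\]
On the other hand, $\Psi(\ell)\ge e^{8L}$ by~\eqref{eq:star}, and $\Psi(\ell)\ge\ell/\sqrt{\log\ell}$ by~\eqref{eq:floor}. Therefore
\[
\Psi(\ell)\ge\big(e^{8L}\big)^{1/4}\big(\ell/\sqrt{\log\ell}\big)^{3/4}\ge c\,e^L\sqrt{L\,\ell\log\ell}.
\]
For a large enough numerical constant $K$, we obtain $|T_{L^*}-T_\ell|\le K\Psi(\ell)\hat r_\ell$ for all $\ell\ge L^*$. Thus $\hat\ell\le L^*$.

\emph{Conclusion.} There are two cases.
\begin{itemize}
\item If $\hat\ell\le L$, then the definition of $\hat\ell$, together with \eqref{eq:rup}, \eqref{eq:T2} and~\eqref{eq:floor}, gives
\[
|\hat\theta|\le K\Psi(L)\hat r_L+|T_L|\le2K\Psi(L)r_1+\frac{CL}{\sqrt{\log L}}\,r_0\le C\Psi(L)r_1 .
\]
\item If $L<\hat\ell\le L^*$, then~\eqref{eq:T2} and $L^*\le2\Lambda(8L)$ give
\[
\hat\theta^{\,2}\le CL^*\frac L{\log L}\,r_0^2\le C\Psi(8L)^2r_1^2 .\qedhere
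\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of (b)]
Let $L\ge3$ and $\widetilde\Psi=2\Psi(12\,\cdot)$. We may assume that $\Psi(12L)<\infty$. Apply Lemma~\ref{lem:two} to an estimator that attains $\Psi$, with
\[
q=2,\qquad v=L,\qquad n=N=\big\lfloor4\Psi(12L)^2/L\big\rfloor+2 .
\]
Since $\Psi(12L)^2\ge12L$, we have $2<N\le5\Psi(12L)^2/L$. Under $P_1$ we have $r_1=(N-1)^{-1/2}$, so $\Psi(12L)r_1<\sqrt L/2$. The second inequality of the lemma is therefore false, and the first one holds. Under $P_0$ we have $r_1\le e^{-L}$, so the first inequality forces
\[
\Psi(3N\log L)\,e^{-L}\ge\sqrt L/2\ge1/2 .
\]
Consequently,
\[
\widetilde\Psi\Big(\widetilde\Psi(L)^2\frac{\log L}L\Big)=2\,\Psi\Big(48\,\Psi(12L)^2\frac{\log L}L\Big)\ge2\,\Psi(3N\log L)\ge e^L .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

\begin{proof}
Let $R$ be the product law that agrees with $P_1$ on the coordinates $q<i\le N$ and with $P_0$ on the others. The formula
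\[
\kl\big(\mathcal N(a,s^2),\mathcal N(b,\tau^2)\big)=\log\frac\tau s+\frac{s^2+(a-b)^2}{2\tau^2}-\frac12
\]
gives
\begin{align*}
2\,\kl(R,P_0)&=(N-q)\Big(\log v+\frac1v\Big)\le2N\log v,\\
2\,\kl(R,P_1)&=q\big(3v+e^{-2v}-1\big)+\frac{n-N}n\le3qv+1 .
\end{align*}
One of the events $\{\hat\theta\ge\sqrt v/2\}$ and $\{\hat\theta<\sqrt v/2\}$ has $R$-probability at least $1/2$. If it is the first, then by Lemma~\ref{lem:kl} its $P_0$-probability is at least $\frac14e^{-2N\log v}>e^{-3N\log v}$. If it is the second, then its $P_1$-probability is at least $\frac14e^{-3qv-1}>e^{-6qv}$.
\end{proof}

\subsection{Elementary lemmas and proofs}

\begin{lemma}\label{lem:curve}
Let $\xi$ be a random vector in $\R^d$ such that $\P(\langle\xi,a\rangle>\|a\|\sqrt{2y})\le e^{-y}$ for all $a\in\R^d$ and $y>0$. Let $\gamma:[0,\infty)\to\R^d$ be continuous, with non-decreasing coordinates and $\gamma(0)=0$. With probability at least $1-e^{-L}/4$,
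\[
\langle\xi,\gamma(t)\rangle\le\tfrac1{16}\|\gamma(t)\|^2+CL\qquad\text{for all }t\ge0,
\]
where $C$ does not depend on $d$.
\end{lemma}

\begin{proof}
For $s\le t$ we have $\langle\gamma(s),\gamma(t)-\gamma(s)\rangle\ge0$, and so $\|\gamma(t)-\gamma(s)\|^2\le\|\gamma(t)\|^2-\|\gamma(s)\|^2$. The values of $\|\gamma\|^2$ form an interval containing $0$. Each value $u$ thus corresponds to a single point $a(u)$ of the curve, and $\|a(u)-a(u')\|^2\le|u-u'|$.

We use chaining. Fix $R>0$ and $y\ge1$. For a value $u<R^2$, let $u_p$ be $u$ rounded down to a multiple of $R^24^{-p}$. Then $u_0=0$ and $a(u)=\sum_{p\ge1}(a(u_p)-a(u_{p-1}))$. As $u$ varies, the $p$-th increment takes at most $4^p$ values, each of norm at most $R2^{1-p}$. Outside an event of probability $\sum_{p\ge1}4^pe^{-y-3p}\le e^{-y}/4$, we therefore have
\[
\sup_{u<R^2}\langle\xi,a(u)\rangle\le\sum_{p\ge1}R2^{1-p}\sqrt{2(y+3p)}\le CR\sqrt y .
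\]
Apply this for every integer $q\ge0$, with $R=2^q\sqrt L$ and $y=L+q+1\le2^{q+1}L$. The total failure probability is at most $e^{-L}/4$. Given $t$, choose the least $q$ for which $\|\gamma(t)\|<R$. Then $R\le\sqrt L+2\|\gamma(t)\|$ and $\langle\xi,\gamma(t)\rangle\le CR^{3/2}L^{1/4}$. Young's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $R$ and $P$ be probability measures. If $R(E)\ge1/2$, then $P(E)\ge\frac14e^{-2\kl(R,P)}$.
\end{lemma}

\begin{proof}
By the data processing inequality, and since a binary entropy is at most $\log2$, we have $\kl(R,P)\ge R(E)\log(1/P(E))-\log2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Take $\sigma=(\varepsilon,1,\dots,1)$ with $\varepsilon\le1$, and draw $\theta$ from $\mathcal N(0,1)$. The data then have the law
\[
\nu_\varepsilon=\mathcal N\big(0,\ \mathbf 1\mathbf 1^\top+\mathrm{diag}(\varepsilon^2,1,\dots,1)\big).
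\]
Since $r_0\le\varepsilon$, both $\hat\theta-\theta$ and $X_1-\theta$ tend to $0$ in probability as $\varepsilon\to0$. Hence $\nu_\varepsilon(|\hat\theta-X_1|>\eta)\to0$ for every $\eta>0$. The Gaussian law $\nu_0$ is non-degenerate, so $\nu_\varepsilon\to\nu_0$ in total variation by Scheff\'e's lemma. It follows that $\hat\theta=X_1$ almost surely under $\nu_0$, and thus Lebesgue almost everywhere.

By Markov's inequality, this applies to every estimator for which $\sup\E(\hat\theta-\theta)^2/r_0^2$ is finite. For $X_1$, the ratio equals $\sum_i\sigma_1^2/\sigma_i^2$, whose maximum is $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
(a) Let $\Psi(L)=Be^{\sqrt L}$. For a large enough numerical constant $B$, we have $\Psi(L)^2(\log L)/L\ge L^2$ for all $L\ge3$, so~\eqref{eq:star} holds. Theorem~\ref{thm:profile}(a) gives an estimator with $\P(|\hat\theta-\theta|>Ce^{\sqrt{24L}}r_1)\le e^{-L}$ for all $L\ge3$. Hence $\P(|\hat\theta-\theta|>u\,r_1)\le e^{-c(\log u)^2}$ for $u\ge C$, and integration gives the moment bounds.

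(b) Let $\Psi$ be attainable and put $G(L)=4\Psi(12L)^2$. Since $\log L\le L$, Theorem~\ref{thm:profile}(b) implies that
\begin{equation}\label{eq:GG}
G(G(L))\ge e^L\qquad\text{for all }L\ge3 .
\end{equation}
This is impossible if $G$ grows at most polynomially.

(c) We have $H(L)>L$, since otherwise $e^L=H(H(L))\le H(L)\le L$. So $H$, extended by $H(\infty)=\infty$, is a profile. Also $H(L)^2(\log L)/L\ge H(L)$ for $L\ge3$, so $H$ satisfies~\eqref{eq:star}, and Theorem~\ref{thm:profile}(a) applies. Finally, if an attainable profile had $G(L)<H(L)$ for all large $L$, then $G(G(L))\le G(H(L))<H(H(L))=e^L$ for large $L$, contrary to~\eqref{eq:GG}.
\end{proof}

\end{document}
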